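\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The dimension-free accuracy of inexact Bidirectional SDDP\\ on strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the best accuracy that Bidirectional Stochastic Dual Dynamic Programming (BSDDP) can guarantee in a dimension-free number of iterations when its subproblems are solved inexactly. The setting is that of Barros and Guigues: $T$ stages, finitely many scenarios, and convex costs that are strongly convex in the decision and Lipschitz in the state. For unit constants, forward tolerance $0<\delta\le 1/2$ and cut tolerance $\eta$, this accuracy is $(T-1)\eta+\Theta\big(\sum_{t=1}^{T-1}\delta^{2^{-t}}\big)$. A dimension-free bound for accuracy $\varepsilon$ therefore requires $\delta\le(18\varepsilon)^{2^{T-1}}$, although in fixed dimension the errors of SDDP are known to accumulate only linearly. The lower bound comes from instances of dimension $n+1$ that the exact method solves with one backward pass, and on which small random errors at the first stage stall it for $e^{\Omega(n)}$ iterations. On other instances, rounding the first stage decision to the nearest floating-point vector, with everything else exact, has a similar effect. Finally, reusing stored decisions improves the accuracy to $(T-1)(\eta+\Theta(\sqrt\delta))$, which is optimal among methods that build cuts only at points returned by the solver.
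\end{abstract}

{\bf Keywords:} SDDP, inexact solves, lower complexity bounds, strong convexity, rounding errors.\\

{\bf AMS subject classifications:} 90C15, 90C39, 90C60.

\section{Introduction}

In this paper, we ask how much error the \textit{Bidirectional Stochastic Dual Dynamic Programming (BSDDP)} method of Barros and Guigues \cite{bg} tolerates in its subproblems before its complexity starts to depend on the dimension. BSDDP is designed for $T$-stage stochastic programs with strongly convex costs. Its analysis in \cite{bg} assumes exact solves, and the conclusion of that paper asks for an extension to inexact ones. We find, up to absolute constants, how far such an extension can go. In the worst case it requires a number of correct digits that doubles with each additional stage.

SDDP goes back to \cite{pp}. Iteration bounds exponential in the dimension were obtained in \cite{lan,zs}, and \cite{zs} shows that this dependence is unavoidable for SDDP-type methods on general convex problems. Under strong convexity, dimension-free bounds were given in \cite{bglm} for deterministic problems and in \cite{bg} for stochastic ones, in both cases with exact solves. Inexact SDDP is studied in \cite{gui,gms}, and iteration bounds that allow for errors appear in \cite{fl,lec}. In particular, by \cite[Theorem 3.5]{lec}, the gap of SDDP comes within $\varepsilon$ of the \emph{sum} of the tolerances after $O(\varepsilon^{-(n+1)})$ iterations in expectation, where $n$ is the state dimension. We know of no earlier dimension-free result, positive or negative, for the inexact methods.

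To be specific, let $\mu_t$ be the strong convexity constant of the cost of stage $t$, and let $M_t$ be the Lipschitz constant of the cost of stage $t+1$ in the state. Suppose that at stage $t$ the forward subproblems are solved within $\delta_t$ in value and the cuts are tight within $\eta_t$. Set $M_0=\rho_0=0$ and
\begin{equation}\label{rho}
\rho_t(\delta)=\sqrt{\frac{\delta_t+M_{t-1}\rho_{t-1}(\delta)}{\mu_t}},\qquad
\Phi(\delta)=\sum_{t=1}^{T-1}M_t\rho_t(\delta),\qquad \bar\eta=\sum_{t=1}^{T-1}\eta_t .
\end{equation}
Let $\varepsilon^*$ be the infimum of the gaps that BSDDP is guaranteed to reach in an expected number of iterations independent of the dimension (Definition \ref{defacc}). Our main result, Theorem \ref{main}, states that if $0<\delta_1\le M_1^2/(2\mu_1)$, then
\begin{equation}\label{mainbound}
\bar\eta+\tfrac1{18}\,\Phi(\delta)\ \le\ \varepsilon^*\ \le\ \bar\eta+48\,\Phi(\delta).
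\end{equation}
The same holds for SDDP. Errors in the cuts thus add up, while a forward error passes through one square root at every later stage. For $M_t=\mu_t=1$, $T=8$ and $\delta_t=10^{-16}$, we already have $\varepsilon^*>0.09$.

Three further results complete the picture.
\begin{itemize}
\item[(i)] The errors need not be adversarial. Independent centered errors at the first stage, with all other computations exact, stall the method for $e^{\Omega(n)}$ iterations on an instance that it otherwise solves with one backward pass (Theorem \ref{lower}).
\item[(ii)] The errors need not be random either. Suppose the first stage decision is correctly rounded to $b\ge8$ bits, all else is exact, and $T\ge3$. There are instances with bounded constants on which this decision stays suboptimal by at least $2^{-b/2^{T-2}}/9$ for $e^{\Omega(n)}$ iterations (Theorem \ref{rounding}).
\item[(iii)] The nested roots can be removed by changing the algorithm, but one root remains. If $\delta_t\le M_t^2/\mu_t$, a forward pass that reuses stored decisions has dimension-free accuracy $\bar\eta+\Theta(\sum_t M_t\sqrt{\delta_t/\mu_t})$. No method that builds cuts only at points returned by the solver does better (Theorem \ref{lazy}).
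\end{itemize}

Sections \ref{secpb} and \ref{secalg} describe the problem and the inexact algorithm. The lower bounds are proved in Section \ref{seclow} and the matching upper bound in Section \ref{secup}. Section \ref{seclazy} treats the modified forward pass. Norms and inner products are Euclidean, and $\mathbb B(r)$ is the closed ball of radius $r$ about the origin of $\R^n$.

\section{Problem formulation}\label{secpb}

We work with the class of costs used in \cite{bg}.

\begin{definition}
For $M,\mu>0$, $\mathcal F(M,\mu)$ is the set of convex functions $G:\R^m\times\R^n\to\R$ such that every $G(u,\cdot)$ is $M$-Lipschitz and every $G(\cdot,x)$ is $\mu$-strongly convex.
\end{definition}

Let $T\ge2$. The data satisfy the following assumptions.
\begin{itemize}
\item[(A1)] Each $X_t\subset\R^{n_t}$ is nonempty, compact and convex, with diameter $D_t$.
\item[(A2)] The random variables $\xi_2,\ldots,\xi_T$ are independent and finitely supported.
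\item[(A3)] $F_1$ is $\mu_1$-strongly convex and $M_1$-Lipschitz on $X_1$. For $t\ge2$ and every value of $\xi_t$, $F_t(\cdot,\cdot\,;\xi_t)\in\mathcal F(M_{t-1},\mu_t)$.
\end{itemize}
A \emph{scenario} is a point of the support of $(\xi_2,\ldots,\xi_T)$. We write $N$ for the number of scenarios and $p$ for the smallest scenario probability. The cost-to-go functions are $\Q_T\equiv0$ and
\[
\Q_{t-1}(x)=\E\Big[\min_{u\in X_t}F_t(u,x;\xi_t)+\Q_t(u)\Big],\qquad t=T,\ldots,2.
\]
The problem to solve is
\[
\Q_0^*=\min_{u\in X_1}f(u),\qquad f:=F_1+\Q_1 .
\]
To treat all stages alike, we read $F_1(u,x;\xi_1)$ as $F_1(u)$ and put $M_0=D_0=0$.

\section{Inexact BSDDP for $T$-stage strongly convex problems}\label{secalg}

The algorithm maintains models $\Gamma_t^k$ of the functions $\Q_t$, with $\Gamma_T^k\equiv0$. They define
\[
\V_t^k(x)=\E\Big[\min_{u\in X_{t+1}}F_{t+1}(u,x;\xi_{t+1})+\Gamma_{t+1}^k(u)\Big],\qquad
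\V_0^k=\min_{u\in X_1}F_1(u)+\Gamma_1^k(u).
\]
By Lemma \ref{appval} in the Appendix, $\Q_t$ and $\V_t^k$ are convex and $M_t$-Lipschitz for $1\le t\le T-1$.

Fix tolerances $\delta_t,\eta_t\ge0$ for $1\le t\le T-1$. A feasible point is \emph{$\delta_t$-optimal} if its objective value exceeds the minimum by at most $\delta_t$. An \emph{$\eta_t$-cut} of $\V_t^k$ at $x$ is an affine $M_t$-Lipschitz function $C$ with $C\le\V_t^k$ on $X_t$ and $C(x)\ge\V_t^k(x)-\eta_t$. An exact linearization lowered by $\eta_t$ is an example.

Let $\zeta^k=(\xi_2^k,\ldots,\xi_T^k)$, $k\ge1$, be independent samples of the scenario. Let $\ell(k)$ be the largest $j<k$ with $\zeta^j=\zeta^k$, and let $\ell(k)=k$ if there is none.

\medskip
\noindent\rule[0.5ex]{\columnwidth}{1pt}
\par\textbf{Inexact BSDDP.}\\
\noindent\rule[0.5ex]{\columnwidth}{1pt}
\par\textbf{Input.} $\tau_0\in[0,1)$ and convex $M_t$-Lipschitz functions $\Gamma_t^1$ with $\Gamma_t^1\le\Q_t$ on $X_t$. Set $k=1$.

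\smallskip
\textbf{Step 1. Forward pass.} For $t=1,\ldots,T-1$, take a $\delta_t$-optimal point $x_t^k$ of
\[
\min_{u\in X_t}F_t(u,x_{t-1}^k;\xi_t^k)+\Gamma_t^k(u).
\]

\textbf{Step 2. Backward pass.} If $\ell(k+1)=k+1$, leave the models unchanged. Otherwise, for $t=T-1,\ldots,1$, take an $\eta_t$-cut $C_t^{k+1}$ of $\V_t^{k+1}$ at $x_t^{\ell(k+1)}$ and set $\Gamma_t^{k+1}=\max\{\Gamma_t^k,C_t^{k+1}\}$.

\smallskip
\textbf{Step 3. Averaging.} Set $y_1^k=x_1^k$ if $\ell(k)=k$, and $y_1^k=(1-\tau_0)x_1^k+\tau_0y_1^{\ell(k)}$ otherwise. Increase $k$ by one and go to Step 1.

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\medskip

We record some facts about this algorithm.
\begin{itemize}
\item With exact solutions and exact linearizations, it is the method of \cite{bg}. We omit the forward decision of stage $T$, which is never used.
\item By induction, the models are convex, $M_t$-Lipschitz, nondecreasing in $k$, and below $\Q_t$ on $X_t$. Hence $\V_0^k\le\Q_0^*$.
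\item If Step 2 always builds the cuts at $x_t^k$, we obtain SDDP. All our results and proofs apply to this choice too.
\end{itemize}

A \emph{run} is any way of making the choices allowed in Steps 1 and 2. As in \cite{bg}, the error at iteration $k$ is the gap $e_0^k=f(y_1^k)-\V_0^k$. The quality of the initial models enters through
\[
B=\max_{1\le t\le T-1}\Big[\max_{X_t}(\Q_t-\Gamma_t^1)+M_{t-1}D_{t-1}\Big].
\]

\begin{definition}\label{defacc}
Fix $T$, the constants $M_t,\mu_t,\delta_t,\eta_t,\tau_0$, and the law of the scenarios. A number $\varepsilon>0$ is \emph{attainable} if, for every $R<\infty$, the expectation of $\min\{k:e_0^k\le\varepsilon\}$ is bounded uniformly over all dimensions, all instances and initial models with $B,D_1,\ldots,D_T\le R$, and all runs. The \emph{dimension-free accuracy} $\varepsilon^*$ is the infimum of the attainable numbers.
\end{definition}

\section{Lower bounds for inexact BSDDP}\label{seclow}

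\subsection{An instance that amplifies forward errors}

The instance has two ingredients. The first is a radial cost for which a cut on a sphere gives no information at the center or in nearly orthogonal directions. This device is familiar from the lower bound for Kelley's method in \cite[Section 3.3]{nes}, and a related one is used in \cite{zs}. The second is a coupling term that turns a displacement $r$ of the state into a displacement of order $\sqrt r$ of the next decision. The work consists in showing that the cuts never disturb this amplification.

Assume $0<\delta_1\le M_1^2/(2\mu_1)$. Put $m_t=M_t/3$ and $r_0=0$, and define $r_t>0$ for $1\le t\le T-1$ by
\begin{equation}\label{rt}
\mu_tr_t^2=\delta_t+m_{t-1}r_{t-1}.
\end{equation}
Comparing with \eqref{rho} gives $r_t\ge\rho_t(\delta)/3$ by induction. Therefore
\begin{equation}\label{Lambda}
\Lambda:=\sum_{t=1}^{T-1}\Big(\eta_t+\frac{m_tr_t}2\Big)\ \ge\ \bar\eta+\frac{\Phi(\delta)}{18}.
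\end{equation}
Let $\gamma=\min\{\sqrt{\mu_1\Lambda},M_1/2\}$. For $u,x\in\R^n$, define
\begin{align*}
H_t(x)&=m_t\max\{r_t/2,\ \|x\|-r_t/3\}, &&1\le t\le T-1,\\
G_t(u,x)&=\frac{\mu_t}2\|u\|^2+m_{t-1}\Big\|x-\frac{r_{t-1}}{r_t}u\Big\|, &&2\le t\le T-1,
\end{align*}
and $G_T(u,x)=\frac{\mu_T}2\|u\|^2$. The first stage decision is a pair $(x,z)\in X_1=\mathbb B(r_1)\times[0,\gamma/\mu_1]$. The other feasible sets are $X_t=\mathbb B(r_t)$ for $2\le t\le T-1$ and $X_T=\{0\}$. The costs are
\begin{equation}\label{inst}
\begin{aligned}
F_1(x,z)&=\frac{\mu_1}2(\|x\|^2+z^2),\\
F_2(u,(x,z))&=G_2(u,x)+H_1(x)+\eta_1-\gamma z,\\
F_t(u,x)&=G_t(u,x)+H_{t-1}(x)+\eta_{t-1},\qquad 3\le t\le T,
\end{aligned}
\end{equation}
and the initial models are $\Gamma_t^1\equiv0$. The costs do not depend on the scenario, whose law is arbitrary.

Assumption (A3) holds, because $2m_t\le M_t$, $(2m_1)^2+\gamma^2\le M_1^2$, and $\|\nabla F_1\|^2\le\mu_1\delta_1+\gamma^2\le M_1^2$ on $X_1$. All $G_t$ and $H_t$ are nonnegative and minimal at the origin. Hence $\Q_t\ge0$ for $t\ge2$, and
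\begin{equation}\label{Q1}
\Q_1(x,z)\ \ge\ \Q_1(0,z)=\Lambda-\gamma z\ \ge\ 0\qquad\text{on }X_1 .
\end{equation}
So the initial models are valid, the optimal first stage decision is $(0,\gamma/\mu_1)$, and
\begin{equation}\label{opt}
\Q_0^*=\Lambda-\frac{\gamma^2}{2\mu_1}.
\end{equation}
Since $\Q_t\le\Lambda+M_tr_t$ on $X_t$, the numbers $B$ and $D_t$ are bounded independently of $n$.

We call unit vectors $v_1,\ldots,v_K$ \emph{separated} if $|\ip{v_i}{v_j}|\le1/8$ for $i\ne j$. For a unit vector $v$, a \emph{$(t,v)$-cut} is a function
\[
x\mapsto s\ip vx-\beta\qquad\text{with}\quad 0<s\le2m_t,\quad m_tr_t/3\le\beta<sr_t .
\]
Such a function is positive at $r_tv$. On the other hand, since $2m_tr_t/8<m_tr_t/3$,
\begin{equation}\label{neg}
\text{a $(t,v)$-cut is negative at $\lambda w$ whenever $\ip vw\le1/8$ and $0\le\lambda\le r_t$.}
\end{equation}

The first lemma describes one stage. Part (a) serves the forward pass and part (b) the backward pass.

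\begin{lemma}\label{stage}
Let $2\le t\le T-1$, let $v$ be a unit vector, and let $\bar x=r_{t-1}v$. Let $\Gamma$ be the maximum of $0$ and of finitely many $(t,w)$-cuts, where each $w$ satisfies $w=v$ or $\ip vw\le1/8$. Put
\[
\varphi(x)=\min_{u\in X_t}G_t(u,x)+\Gamma(u).
\]
\begin{itemize}
\item[(a)] If no $w$ equals $v$, then $r_tv$ is $\delta_t$-optimal in the problem defining $\varphi(\bar x)$.
\item[(b)] If some $w$ equals $v$, then $\partial\varphi(\bar x)=\{m_{t-1}v\}$, and $\varphi(\bar x)$ depends only on the coefficients $(s,\beta)$ of the $(t,v)$-cuts. Moreover, the linearization of $\varphi+H_{t-1}$ at $\bar x$ is a $(t-1,v)$-cut.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi(\lambda)$ be the maximum of $0$ and of the numbers $s\lambda-\beta$ over the $(t,v)$-cuts of $\Gamma$, and let
\[
q(\lambda)=\frac{\mu_t}2\lambda^2+m_{t-1}r_{t-1}\Big(1-\frac\lambda{r_t}\Big)+\psi(\lambda).
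\]
By the Cauchy--Schwarz inequality, $G_t(u,\bar x)+\Gamma(u)\ge q(\ip vu)$ on $X_t$. By \eqref{neg}, equality holds at $u=\lambda v$ for $0\le\lambda\le r_t$. Also $q(\lambda)>q(0)$ for $\lambda<0$. So if $\lambda^*$ minimizes $q$ on $[0,r_t]$, then $\lambda^*v$ is optimal and $\varphi(\bar x)=q(\lambda^*)$.

(a) Here $\psi\equiv0$, and \eqref{rt} gives $q'(r_t)=\delta_t/r_t$. By convexity,
\[
q(\lambda^*)\ge q(r_t)-\frac{\delta_t}{r_t}(r_t-\lambda^*)\ge q(r_t)-\delta_t .
\]

(b) The function $q$ involves $\Gamma$ only through the stated coefficients. Since $\psi(r_t)>0=\psi(0)$, the left derivative of $q$ at $r_t$ exceeds $\delta_t/r_t\ge0$, and so $\lambda^*<r_t$. The function $x\mapsto G_t(\lambda^*v,x)+\Gamma(\lambda^*v)$ is then differentiable at $\bar x$, with gradient $m_{t-1}v$. It majorizes the finite convex function $\varphi$ and agrees with it at $\bar x$. Hence $\partial\varphi(\bar x)=\{m_{t-1}v\}$.

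Near $\bar x$ we have $H_{t-1}(x)=m_{t-1}(\|x\|-r_{t-1}/3)$. The linearization of $\varphi+H_{t-1}$ is therefore $2m_{t-1}\ip vx-\beta$ with $\beta=\frac43m_{t-1}r_{t-1}-\varphi(\bar x)$. It is a $(t-1,v)$-cut because $0\le\varphi(\bar x)\le q(0)=m_{t-1}r_{t-1}$.
\end{proof}

We next follow a sequence of first stage errors through all the stages.

\begin{lemma}\label{chain}
Let $v_1,\ldots,v_K$ be separated. Suppose that, in each iteration $k\le K$, the $x$-component of $x_1^k$ is $r_1v_k$ and every cut is an exact linearization lowered by $\eta_t$. Then $x_t^k=r_tv_k$ is an allowed choice for $2\le t\le T-1$ and $k\le K$. With this choice, a cut built during these iterations at $x_t^j$ is a $(t,v_j)$-cut if $t\ge2$, and is a $(1,v_j)$-cut minus $\gamma z$ if $t=1$.
\end{lemma}

\begin{proof}
We use induction on $k$. The terms of $F_t$ other than $G_t$ do not depend on $u$, and $\Gamma_t^k$ contains only cuts built at points of iterations $j<k$. So Lemma \ref{stage}(a) applies to $t=2,\ldots,T-1$ in turn.

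Now consider a backward pass at the points of an iteration $j\le k$. At stage $T-1$, the cut is the linearization $m_{T-1}(\ip{v_j}x-r_{T-1}/3)$ of $H_{T-1}$, which is a $(T-1,v_j)$-cut. Once a $(t,v_j)$-cut has been added at a stage $t\ge2$, Lemma \ref{stage}(b) applies to $\Gamma=\Gamma_t^{k+1}$. Since $\V_{t-1}^{k+1}=\varphi+H_{t-1}+\eta_{t-1}$, the next cut is a $(t-1,v_j)$-cut. At stage $1$, the value function and its cut carry the additional term $-\gamma z$.
\end{proof}

We can now state the lower bound. It concerns the true suboptimality as well as the gap, and no averaging of the trial points avoids it. Let
\[
K_n=\lfloor e^{n/512}\rfloor .
\]

\begin{theorem}[Lower bound]\label{lower}
Assume $0<\delta_1\le M_1^2/(2\mu_1)$. For every $n\ge1$, instance \eqref{inst} has the following properties.
\begin{enumerate}
\item For exact BSDDP, the iteration $k$ that follows the first backward pass has $x_1^k$ optimal and $\V_0^k=\Q_0^*$.
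\item There is a run of inexact BSDDP such that, for all $k\le K_n$ and all $y\in\operatorname{conv}\{x_1^1,\ldots,x_1^{K_n}\}$,
\[
f(y)-\V_0^k\ge\Lambda,\qquad f(y)-\Q_0^*\ge\min\Big\{\frac\Lambda2,\frac{M_1^2}{8\mu_1}\Big\}.
\]
In particular, $e_0^k\ge\bar\eta+\Phi(\delta)/18$ for all $k\le K_n$.
\item Suppose $\delta_1$ is the only nonzero tolerance. At each iteration, add independent symmetric errors $\pm r_1/\sqrt n$ to the $x$-coordinates of the exact first stage solution, project onto $X_1$, and do everything else exactly. Then the inequalities of Item 2 hold with probability at least $1-e^{-n/256}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. While the models are zero, all trial points are zero. For $2\le t\le T-1$ and $x$ near $0$, the choice $u=(r_t/r_{t-1})x$ shows that $0\le\min_{u\in X_t}G_t(u,x)=O(\|x\|^2)$. Also, each $H_t$ is constant near $0$. By backward induction, the first cut at a stage $t\ge2$ is the constant $\Q_t(0)$, and the first cut at stage $1$ is $\Lambda-\gamma z$. The claim follows from \eqref{Q1} and \eqref{opt}.

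2. Take separated vectors $v_1,\ldots,v_{K_n}$ from Lemma \ref{appsep}. Let $x_1^k=(r_1v_k,0)$ and make the other choices as in Lemma \ref{chain}. We check that $x_1^k$ is allowed. By that lemma and \eqref{neg}, the nonnegative function $\Gamma_1^k$ vanishes at $(0,0)$ and at $(r_1v_k,0)$. So the exact first stage solution is $(0,0)$ and $\V_0^k=0$. The objective value of $x_1^k$ is $\mu_1r_1^2/2=\delta_1/2$, as required.

Every $y$ in the convex hull has $z=0$, so $f(y)\ge\Lambda$ by \eqref{Q1}. The two inequalities follow from $\V_0^k=0$ and \eqref{opt}. Finally, $y_1^k$ lies in the convex hull, and \eqref{Lambda} applies.

3. Write the error of iteration $k$ as $r_1v_k$. By Lemma \ref{appsep}, the vectors $v_1,\ldots,v_{K_n}$ are separated with the stated probability. On this event, induction on $k$ shows that the run is the one of Item 2. Indeed, the exact first stage solution stays at $(0,0)$, and at later stages a $0$-optimal point is the unique solution.
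\end{proof}

\subsection{Rounding to the nearest floating-point number}

In Theorem \ref{lower}, the exact first stage solution never moves, so a deterministic rounding rule would make the same error each time. We now show that such a rule can also fail. The idea is to let each cut move the exact solution into a new rounding cell.

Let $\fl$ round each coordinate to the nearest number $\pm i2^e$, where $i,e$ are integers and $0\le i<2^b$. Ties are broken by a fixed rule. This is $b$-bit rounding with an unbounded exponent range. In \emph{rounded BSDDP}, $x_1^k$ is the image under $\fl$ of the exact first stage solution, and every other operation is exact.

\begin{theorem}[Correct rounding]\label{rounding}
Let $T\ge3$ and $b\ge8$, and let $n\ge4^5$ be a power of $4$. There is an instance with one scenario, dimensions at most $n+1$, $\mu_t=1$, $M_t\le11$, $D_t\le2$ and $\Gamma_t^1\equiv0$, such that:
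\begin{enumerate}
\item exact BSDDP satisfies $f(x_1^2)-\V_0^2\le10\cdot2^{-b}$;
\item for rounded BSDDP, the points $x_1^1,\ldots,x_1^{K_n}$ are feasible, and every $y$ in their convex hull satisfies
\[
f(y)-\Q_0^*\ \ge\ \tfrac19\,2^{-b/2^{T-2}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The instance.} Start from \eqref{inst} with $m_t=\mu_t=1$ for $t\ge1$, $\delta_1=4^{-b}$, and all other tolerances zero. Then $r_t=2^{-b/2^{t-1}}$, and $b\ge8$ gives $16r_1\le r_2\le r_{T-1}$. We will change only $X_1$, $F_1$, and the part of $F_2$ that does not depend on $u$. The statements of Lemma \ref{chain} about stages $t\ge2$ are not affected by this.

With one scenario, each iteration $j$ in Lemma \ref{chain} adds exactly one $(t,v_j)$-cut at each stage $t\ge2$. By Lemma \ref{stage}(b) and backward induction, its coefficients depend only on $t$. So there is a number $\alpha\in[0,r_1]$, determined by $b$ and $T$, with the following property. In the backward pass of iteration $j$, the function $\varphi$ of stage $2$ has the linearization
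\begin{equation}\label{alpha}
x\mapsto\ip{v_j}x-\alpha\qquad\text{at }r_1v_j .
\end{equation}

Let $c=(1+r_1)(1,\ldots,1)/\sqrt n$. Each coordinate of $c$ is the midpoint of the consecutive floating-point numbers $1/\sqrt n$ and $(1+2r_1)/\sqrt n$. Hence
\begin{equation}\label{flc}
\fl(c+x)=c+r_1\operatorname{sign}(x)/\sqrt n\qquad\text{if every coordinate of $x$ has modulus in }(0,r_1/\sqrt n\,].
\end{equation}
Put $K=K_n$ and take separated vectors $v_1,\ldots,v_K\in\{\pm1/\sqrt n\}^n$. Changing the signs of some coordinates in all of them, we may assume that $\fl(c)=c+r_1v_1$.

The first stage decision is $(c+x,z)$, and we use $(x,z)$ as coordinates. Let $h=r_{T-1}/36$ and $\omega_j=2^{j-K}r_1/8$. Take $(x,z)\in\mathbb B(r_1)\times[0,h]$ as the feasible set, $F_1=\frac12(\|x\|^2+z^2)$, and
\[
F_2=G_2(u,x)+\alpha+\max_{1\le j<K}\big\{\omega_j+\ip{v_j-3v_{j+1}}x\big\}-9z .
\]
The function $F_2$ is $5$-Lipschitz in $x$ and $11$-Lipschitz in $(x,z)$. The initial model is valid, because $\Q_1\ge r_{T-1}/2-4r_1-9h\ge0$ on $X_1$.

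\emph{Item 1.} As in Theorem \ref{lower}, the first forward pass has $x=0$, $z=0$ and all later decisions zero, and the first cuts are tight for $\Q_t$ at these points. The function $\Q_1$ and its cut both have slope $-9$ in $z$ and are $5$-Lipschitz in $x$. So $\Q_1-\Gamma_1^2\le10r_1$ on $X_1$, which proves the claim.

\emph{Item 2.} We show by induction that, for $k\le K$, the trial point $x_1^k$ has $x=r_1v_k$ and $0\le z\le h/2$. This holds for $k=1$. Suppose that it holds up to some $k<K$, and let $j\le k$.

At $r_1v_j$, the $j$th term of the maximum in $F_2$ exceeds $5r_1/8$. Any other term $i$ is at most $\omega_i+r_1/2\le5r_1/8$. Together with \eqref{alpha}, this shows that the first stage cut of iteration $j$ is
\[
w\mapsto\omega_j+\ip{g_j}w,\qquad w=(x,z),\quad g_j=(2v_j-3v_{j+1},\,-9).
\]
We have $81\le\|g_j\|^2\le106$ and $\ip{g_j}{g_k}\ge56\ge\|g_k\|^2/2$.

Put $\lambda=\omega_k/\|g_k\|^2$ and $w^*=-\lambda g_k$. At $w^*$, cut $k$ vanishes, and each cut $j<k$ is at most $\omega_j-\omega_k/2\le0$. Thus both $0$ and $g_k$ are subgradients of $\Gamma_1^{k+1}$ at $w^*$, and so is $\lambda g_k=-w^*$. It follows that $w^*$ minimizes $F_1+\Gamma_1^{k+1}$ over $\R^{n+1}$.

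Since $0<\lambda\le r_1/1296$, the point $w^*$ is feasible. Its $x$-component $\lambda(3v_{k+1}-2v_k)$ has the signs of $v_{k+1}$, and its coordinates have modulus at most $5\lambda/\sqrt n$. By \eqref{flc}, it is rounded to $r_1v_{k+1}$. Its $z$-component $9\lambda$ is rounded to a number in $[0,18\lambda]\subset[0,h/2]$. This completes the induction.

Finally, $f$ is the sum of a function of $x$ and of $z^2/2-9z$. From any point with $z\le h/2$, raising $z$ to $h$ lowers $f$ by at least $4h=r_{T-1}/9$.
\end{proof}

\begin{remark}
For $b=53$ and $T=8$, the error in Item 2 exceeds $0.06$, while the gap in Item 1 is below $2\cdot10^{-15}$. The theorem isolates one rounding operation. It does not describe a complete floating-point implementation, since its instance has exponentially many affine pieces whose coefficients are handled exactly. In both theorems of this section the instance depends on the precision, and we have not optimized the constant $512$.
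\end{remark}

\section{Complexity analysis of inexact BSDDP}\label{secup}

We now show that Theorem \ref{lower} is sharp. In BSDDP, the models $\Gamma_t^k$ depend on the whole of $\zeta^k$, so the noise of an iteration need not be independent of the decisions taken earlier in that iteration. We therefore argue along a fixed run, and use probability only to count iterations.

Split the iterations into consecutive \emph{rounds}, each ending as soon as every scenario has been sampled in it. When $j$ scenarios are missing, the next sample is new with probability at least $jp$. The expected length of a round is thus at most
\begin{equation}\label{coupon}
(1+\ln N)/p .
\end{equation}

A \emph{node} $\nu$ of stage $t\le T-1$ is a value of $(\xi_2,\ldots,\xi_t)$. It has a probability $p_\nu$, a cost $F_\nu=F_t(\cdot,\cdot\,;\xi_t)$, and a parent $\pi$ if $t\ge2$. The only node of stage $1$ is the root $o$, for which all references to a parent are omitted. Starting at the root, let $u_\nu^k$ and $W_\nu^k$ be the exact solution and the value of
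\[
\min_{u\in X_t}F_\nu(u,u_\pi^k)+\Gamma_t^k(u).
\]

Fix an interval $[a,a']$ of iterations. Again starting at the root, let $S_\nu$ be the set of points of $X_t$ that are $\delta_t$-optimal for $F_\nu(\cdot,x)+\Gamma_t^k$ for some $x\in S_\pi$ and some $k\in[a,a']$. This set contains $u_\nu^k$ for all $k\in[a,a']$. It also contains $x_t^k$ whenever $k\in[a,a']$ and $\zeta^k$ passes through $\nu$. Put
\[
d_\nu=\sup_{u\in S_\nu}\|u-u_\nu^a\|,\qquad \bar d_t=\sum_{\nu\text{ of stage }t}p_\nu d_\nu .
\]

The next lemma bounds these radii by the growth of the subproblem values. It adapts to the sets $S_\nu$ the strong convexity estimate used in \cite{bglm,bg}.

\begin{lemma}\label{radius}
For every node $\nu$ of stage $t$,
\[
\frac{\mu_t}2d_\nu^2\le\delta_t+W_\nu^{a'}-W_\nu^a+3M_{t-1}d_\pi .
\]
\end{lemma}

\begin{proof}
Let $u\in S_\nu$, with associated $x\in S_\pi$ and $k\in[a,a']$. We have $\|x-u_\pi^a\|\le d_\pi$ and $\|x-u_\pi^{a'}\|\le2d_\pi$. By Lemma \ref{appval} and the monotonicity of the models,
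\begin{align*}
W_\nu^a+\frac{\mu_t}2\|u-u_\nu^a\|^2&\le F_\nu(u,u_\pi^a)+\Gamma_t^a(u)\\
&\le F_\nu(u,x)+\Gamma_t^k(u)+M_{t-1}d_\pi\\
&\le F_\nu(u_\nu^{a'},x)+\Gamma_t^k(u_\nu^{a'})+\delta_t+M_{t-1}d_\pi\\
&\le W_\nu^{a'}+\delta_t+3M_{t-1}d_\pi .\qedhere
\end{align*}
\end{proof}

Small radii in turn force a small gap. The errors of the cuts enter only at this step, which explains why they are not amplified.

\begin{lemma}\label{gap}
If $[a,a']$ contains $P\ge2$ complete rounds, then
\[
e_0^{a'}\le\bar\eta+8\sum_{t=1}^{T-1}M_t\bar d_t+2M_1D_1\tau_0^P .
\]
\end{lemma}

\begin{proof}
For a node $\nu$ of stage $t$, let $\sigma(\nu)$ be the last $k\in(a,a']$ such that $C_t^k$ was built at the trial point of an iteration $j\in[a,a']$ whose scenario passes through $\nu$. It exists because every scenario is sampled at least twice. For every child $\nu'$ of $\nu$, we have $\sigma(\nu)\ge\sigma(\nu')$. Put
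\[
\Delta_\nu=\sup_{S_\nu}\big(\Q_t-\Gamma_t^{\sigma(\nu)}\big).
\]

Write $\sigma=\sigma(\nu)$, and let $x\in S_\nu$ be the point at which $C_t^\sigma$ was built. The function $\Q_t-C_t^\sigma$ is $2M_t$-Lipschitz and $S_\nu$ has diameter at most $2d_\nu$. Hence
\[
\Delta_\nu\le4M_td_\nu+\eta_t+(\Q_t-\V_t^\sigma)(x).
\]
The last term is zero if $t=T-1$. Otherwise, for each child $\nu'$, let $w_{\nu'}$ minimize $F_{\nu'}(\cdot,x)+\Gamma_{t+1}^\sigma$ over $X_{t+1}$. Then $w_{\nu'}\in S_{\nu'}$. Using these points in the definition of $\Q_t(x)$ gives
\[
(\Q_t-\V_t^\sigma)(x)\le\sum_{\nu'}\frac{p_{\nu'}}{p_\nu}(\Q_{t+1}-\Gamma_{t+1}^\sigma)(w_{\nu'})\le\sum_{\nu'}\frac{p_{\nu'}}{p_\nu}\Delta_{\nu'} .
\]
Applying these inequalities from the root down, we obtain
\[
f(u_o^{a'})-\V_0^{a'}=(\Q_1-\Gamma_1^{a'})(u_o^{a'})\le\Delta_o\le\bar\eta+4\sum_{t=1}^{T-1}M_t\bar d_t .
\]

The scenario $\zeta^{a'}$ is sampled at least $P$ times in $[a,a']$. Unrolling Step 3 gives $y_1^{a'}=(1-\tau_0^P)\bar u+\tau_0^Py$ with $\bar u\in\operatorname{conv}S_o$ and $y\in X_1$. So $\|y_1^{a'}-u_o^{a'}\|\le2\bar d_1+\tau_0^PD_1$. The claim follows because $f$ is $2M_1$-Lipschitz on $X_1$.
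\end{proof}

Averaging the two lemmas over consecutive intervals gives our main result. We write $\mathbf 1=(1,\ldots,1)\in\R^{T-1}$.

\begin{theorem}[Dimension-free accuracy of inexact BSDDP]\label{main}
Assume (A1)--(A3). Let $J\ge1$ and $P\ge2$ be integers, and let $k_i$ be the last iteration of round $iP$. Then $\E[k_J]\le JP(1+\ln N)/p$, and every run satisfies
\begin{equation}\label{upper}
\min_{1\le i\le J}e_0^{k_i}\le\bar\eta+48\,\Phi(\delta)+48\,\Phi\Big(\frac BJ\mathbf 1\Big)+2M_1D_1\tau_0^P .
\end{equation}
If moreover $0<\delta_1\le M_1^2/(2\mu_1)$, then
\[
\bar\eta+\tfrac1{18}\Phi(\delta)\le\varepsilon^*\le\bar\eta+48\,\Phi(\delta).
\]
\end{theorem}

\begin{proof}
The bound on $\E[k_J]$ follows from \eqref{coupon}. Put $k_0=1$, and let $s_t$ be the average of $\bar d_t$ over the $J$ intervals $[k_{i-1},k_i]$, with $s_0=0$. Using $u_\nu^1$ as a feasible point shows that $W_\nu^{k_J}-W_\nu^1\le B$ for every node.

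Average Lemma \ref{radius} over the intervals and over the nodes of stage $t$. The values $W_\nu$ telescope, and Jensen's inequality gives
\[
\mu_ts_t^2\le2(\delta_t+B/J)+6M_{t-1}s_{t-1}.
\]
By \eqref{rho} and induction, $s_t\le6\rho_t(\delta+\frac BJ\mathbf 1)$. Since the square root is subadditive, another induction gives $\rho_t(\delta+\delta')\le\rho_t(\delta)+\rho_t(\delta')$. Averaging Lemma \ref{gap} over the intervals now proves \eqref{upper}.

The last two terms of \eqref{upper} tend to zero as $J,P\to\infty$, uniformly in the dimensions when $B$ and $D_1$ are bounded. This gives the upper bound on $\varepsilon^*$. The lower bound follows from Theorem \ref{lower}, since $K_n\to\infty$ while $B$ and $D_t$ stay bounded.
\end{proof}

\begin{remark}
Let $M_t=\mu_t=1$ and $\delta_t=\delta\in(0,1/2]$ for all $t\ge1$. By induction, $\delta^{2^{-t}}\le\rho_t\le2\delta^{2^{-t}}$. The lower estimate becomes an equality if only the first stage is inexact. Hence an accuracy $\varepsilon$ is attainable only if
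\[
\delta\le(18\varepsilon)^{2^{T-1}} .
\]
Moreover, every stage $t$ with $\log_2\log_2(1/\delta)\le t\le T-1$ contributes at least $1/36$ to the lower bound on $\varepsilon^*$.
\end{remark}

\begin{remark}
For fixed $T$, $\tau_0$, $M_t$, $\mu_t$, $B$ and $D_1$, the last two terms of \eqref{upper} fall below $\varepsilon$ after $O\big(p^{-1}(1+\ln N)\,\varepsilon^{-2^{T-1}}\ln(1/\varepsilon)\big)$ iterations in expectation. This includes the exact case, where the bound stated in \cite{bg} is exponential in $\varepsilon^{-(2^{T-1}-1)}$ as soon as $N\ge2$.
\end{remark}

\section{Reusing decisions in the forward pass}\label{seclazy}

The amplification in Section \ref{seclow} relies on a fresh error entering at every iteration. This suggests keeping an old decision until the solver finds a clearly better one. The idea is in the spirit of null steps in bundle methods and of the lazy conditional gradient methods of \cite{bpz}. In this section, we assume $\delta_t\le M_t^2/\mu_t$ for all $t$ and put
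\[
\Phi_0(\delta)=\sum_{t=1}^{T-1}M_t\sqrt{\delta_t/\mu_t}.
\]

Given $\varepsilon>0$, let $\theta_t=\delta_t+2M_t\sqrt{2\delta_t/\mu_t}+\varepsilon/T$. \emph{Lazy BSDDP} takes $\tau_0=0$, stores a decision $x_\nu$ at each visited node, and changes Step 1 as follows. At a node $\nu$ of stage $t$, it obtains from the solver a $\delta_t$-optimal point $u$ for
\[
\Psi_\nu^k=F_\nu(\cdot,x_\pi)+\Gamma_t^k .
\]
It \emph{writes} $x_\nu\leftarrow u$ if nothing is stored at $\nu$ or if $\Psi_\nu^k(x_\nu)>\Psi_\nu^k(u)+\theta_t$. In either case, the trial point is the stored decision $x_\nu$.

We first show that the number of writes does not depend on the dimension.

\begin{lemma}\label{writes}
Let $L=1+8T^2B\varepsilon^{-2}\max_{1\le t<T}M_t^2/\mu_t$. Every run of lazy BSDDP makes at most $TNL^{T-1}$ writes.
\end{lemma}

\begin{proof}
Consider two consecutive writes at a node $\nu$ of stage $t$, in iterations $a<a'$, made under the same write at the parent. Let $x$ be the point written in iteration $a$. Let $\Psi,\Psi'$ be the two objectives, with minimizers $\hat u,\hat u'$ and minimal values $W,W'$. The difference $\Psi'-\Psi=\Gamma_t^{a'}-\Gamma_t^a$ is nonnegative and $2M_t$-Lipschitz, and its value at $\hat u'$ is at most $W'-W$. Hence
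\[
W'+\theta_t<\Psi'(x)\le\Psi(x)+W'-W+2M_t\|x-\hat u'\|\le W'+\delta_t+2M_t\|x-\hat u'\| .
\]
As $\|x-\hat u\|\le\sqrt{2\delta_t/\mu_t}$, we get $\|\hat u-\hat u'\|>\varepsilon/(2TM_t)$. Therefore
\[
W'\ge\Psi(\hat u')>W+\frac{\mu_t\varepsilon^2}{8T^2M_t^2}.
\]
While $x_\pi$ is fixed, the minimal value grows by at most $B$ in total. So $\nu$ is written at most $L$ times per write at its parent, and the root is written at most $L$ times. A node of stage $t$ is thus written at most $L^t$ times, and each stage has at most $N$ nodes.
\end{proof}

For the converse, we allow a broad class of algorithms. A method is \emph{solver-based} if, starting from the given models, it performs the following two operations in any order, possibly adaptively and at random:
\begin{itemize}
\item request a $\delta_t$-optimal point of a stage $t$ subproblem, with the current model and any incoming state;
\item request an $\eta_t$-cut at a point previously returned for stage $t$, and add it to the model $\Gamma_t$.
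\end{itemize}
Its lower bound is $\V_0=\min_{X_1}(F_1+\Gamma_1)$. SDDP, BSDDP and lazy BSDDP are solver-based.

\begin{theorem}[Optimal accuracy of solver-based methods]\label{lazy}
Assume $\delta_t\le M_t^2/\mu_t$ for $1\le t\le T-1$.
\begin{enumerate}
\item Under (A1)--(A3), every run of lazy BSDDP reaches $e_0^k\le\bar\eta+5\Phi_0(\delta)+\varepsilon$ within $2T(1+TNL^{T-1})$ rounds.
\item For every $n$, there is an instance of dimension $n$ satisfying (A1)--(A3), with $B$ and $D_t$ bounded independently of $n$, and an allowed way of answering the requests, with the following property. As long as a solver-based method has requested at most $K_n$ points, $\Q_0^*-\V_0=\bar\eta+\Phi_0(\delta)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma \ref{writes}, the stated number of rounds contains a block of $2T$ consecutive rounds without a write. In this block the stored decisions are constant, and $x_\nu$ is $(\theta_t+\delta_t)$-optimal for $\Psi_\nu^k$ whenever iteration $k$ visits $\nu$.

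Let $E_{T-1}=\eta_{T-1}$ and $E_t=\eta_t+\theta_{t+1}+\delta_{t+1}+E_{t+1}$. We claim that, in all iterations $k$ after the first $2(T-t)$ rounds of the block,
\[
(\Q_t-\Gamma_t^k)(x_\nu)\le E_t\qquad\text{for every node $\nu$ of stage }t .
\]
In any two consecutive rounds of the block, every node is visited in the first round, and the samples of the second round lead to a cut at every $x_\nu$. This proves the claim for $t=T-1$.

Assume the claim for $t+1$ and consider the next two rounds. Each child $\nu'$ of $\nu$ is visited in some iteration $j$ of the first of them, where
\[
F_{\nu'}(x_{\nu'},x_\nu)+\Q_{t+1}(x_{\nu'})\le\Psi_{\nu'}^j(x_{\nu'})+E_{t+1}\le\min_{X_{t+1}}\Psi_{\nu'}^j+E_t-\eta_t .
\]
Average over the children and use the monotonicity of the models. This gives $\Q_t(x_\nu)\le\V_t^k(x_\nu)+E_t-\eta_t$ for every $k$ after the first round. The cut from the second round then proves the claim for $t$.

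In the last two rounds of the block, we therefore have
\[
e_0^k\le E_1+\theta_1+\delta_1=\bar\eta+\sum_{t=1}^{T-1}(\theta_t+\delta_t)\le\bar\eta+5\Phi_0(\delta)+\varepsilon,
\]
where we used $\delta_t\le M_t\sqrt{\delta_t/\mu_t}$ and $2+2\sqrt2<5$.

2. We remove the coupling from \eqref{inst}. Define $H_t$ as before, now with $m_t=M_t$ and $r_t=\sqrt{\delta_t/\mu_t}$. Let $X_t=\mathbb B(r_t)$ for $t<T$, $X_T=\{0\}$, $\Gamma_t^1\equiv0$, and
\[
F_1(u)=\frac{\mu_1}2\|u\|^2,\qquad F_t(u,x)=\frac{\mu_t}2\|u\|^2+H_{t-1}(x)+\eta_{t-1}.
\]
Then (A1)--(A3) hold, $B$ and $D_t$ do not depend on $n$, and $\Q_0^*=\bar\eta+\Phi_0(\delta)/2$.

Take separated vectors $v_1,\ldots,v_{K_n}$. If the $k$th request for a point concerns stage $t$, answer it with $r_tv_k$. Answer a request for a cut at $r_tv_j$ with $M_t(\ip{v_j}\cdot-r_t/3)$. This function is nonpositive at $0$ and at $r_tv_k$ for $k\ne j$.

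So every model is nonnegative and vanishes at the origin, which gives $\V_t=H_t+\eta_t$ and $\V_0=0$. Each cut is then an exact linearization lowered by $\eta_t$. The model also vanishes at each newly returned point, so that point is $(\delta_t/2)$-optimal. All the answers are therefore allowed.
\end{proof}

\section{Conclusion}

We have answered the question on inexact solves raised in \cite{bg}. The dimension-free complexity of BSDDP extends to inexact subproblems down to the accuracy $\bar\eta+\Theta(\Phi(\delta))$, and no further. Errors in the cuts cost only their sum, whereas the first stage tolerance must be doubly exponentially small in the number of stages. Reusing decisions replaces $\Phi$ by $\Phi_0$, and this is optimal up to a constant among solver-based methods.

Our instances are nonsmooth and use very weak couplings between the early stages. We leave open which natural conditions on the coupling prevent the amplification for the unmodified forward pass.

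\section{Appendix}

The two standard facts below were used in the proofs.

\begin{lemma}\label{appval}
Let $Y\subset\R^m$ be nonempty, compact and convex.
\begin{itemize}
\item[(a)] If $G\in\mathcal F(M,\mu)$ and $\Gamma:\R^m\to\R$ is convex, then $x\mapsto\min_{u\in Y}G(u,x)+\Gamma(u)$ is convex and $M$-Lipschitz.
\item[(b)] A continuous $\mu$-strongly convex function $\Psi$ on $Y$ has a unique minimizer $\hat u$, and $\Psi(u)\ge\Psi(\hat u)+\frac\mu2\|u-\hat u\|^2$ for all $u\in Y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Partial minimization preserves convexity, and a finite-valued infimum of $M$-Lipschitz functions is $M$-Lipschitz.

(b) A minimizer $\hat u$ exists by compactness. For $0<\lambda<1$,
\[
\Psi(\hat u)\le\Psi(\hat u+\lambda(u-\hat u))\le(1-\lambda)\Psi(\hat u)+\lambda\Psi(u)-\frac\mu2\lambda(1-\lambda)\|u-\hat u\|^2 .
\]
Rearrange, divide by $\lambda$, and let $\lambda\to0$.
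\end{proof}

\begin{lemma}\label{appsep}
Let $v_1,\ldots,v_{K_n}$ be independent and uniform on $\{\pm1/\sqrt n\}^n$. They are separated with probability at least $1-e^{-n/256}$. In particular, this set contains $K_n$ separated vectors.
\end{lemma}

\begin{proof}
For $i\ne j$, the product $\ip{v_i}{v_j}$ is the mean of $n$ independent symmetric signs. Hoeffding's inequality \cite{hoe} bounds the probability that such a mean exceeds $s$ in modulus by $2e^{-ns^2/2}$. With $s=1/8$, a union bound over the pairs gives a failure probability of at most $K_n^2e^{-n/128}\le e^{-n/256}<1$.
\end{proof}

\end{document}
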